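# A Convex Relaxation Bound Below Two for Multi-phase Piecewise Constant Mumford-Shah Segmentation on Lipschitz Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brown, Chan and Bresson showed that their convex problems solve multi-phase piecewise constant Mumford-Shah segmentation whenever the minimizers satisfy a coarea identity. Without such a hypothesis, the known guarantee for an arbitrary number of phases is a factor of 2. We improve both results for squared-distance fidelity on a bounded connected Lipschitz domain. Every fractional segmentation can be rounded to a partition with at most $1+\varepsilon$ times its energy, plus an $\varepsilon$-dependent multiple of the variance of its intensities. The constants do not depend on the image, the intensities or the number of phases. It follows that the convex problems always give a factor of $2-\delta$, where $\delta>0$ is very small but depends only on the shape of the domain and the number of color channels. We also show that no such uniform factor holds for general region descriptors, and that it cannot come from a Lipschitz estimate for a pointwise rounding rule.

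## 1 Introduction

The piecewise constant Mumford-Shah model [13] divides an image into phases by balancing the length of the interfaces against the squared deviation from a constant intensity in each phase. The problem is non-convex. A standard remedy is to let each point carry a mixture of labels, solve the resulting convex problem, and round its solution to a partition.

For *two phases*, Chan, Esedoḡlu and Nikolova [7] proved that thresholding loses nothing, because of the coarea formula. For $k+1$ phases, Zach et al. [14] relaxed the problem over the probability simplex, and Chambolle, Cremers and Pock [6] gave a tighter relaxation. Brown, Chan and Bresson [5] obtained a sequence of convex problems by functional lifting. Their main theorem produces a global solution if each minimizer satisfies a generalized coarea identity. They also showed that the identity fails for some admissible functions, and it is not guaranteed for minimizers.

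The unconditional results originate in the discrete setting. There, Boykov, Veksler and Zabih [4] and Kleinberg and Tardos [10] obtained a factor of 2. Lellmann, Lenzen and Schnörr [11] carried the rounding of [10] to continuous domains. It preserves the fidelity term in expectation and at most doubles the perimeter. The coupling bound $(k+2)/3$ in [12, Theorem 3] is better for up to four phases. To our knowledge, 2 is the best published constant that is uniform in $k$. For general region descriptors it is optimal (Section 5.1).

The goal of this paper is to show that 2 is not optimal for the Mumford-Shah fidelity. Let $F$ denote the relaxed energy of an image with $q$ channels on a bounded connected Lipschitz domain $\Omega$. Let $V(u)$ be twice the integrated variance of the intensities mixed by a fractional segmentation $u$. For $0<\varepsilon\le1$ we construct partitions $w$ and $w'$ with

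$$F(w)\le(1+\varepsilon)F(u)+q^2e^{C/\varepsilon}V(u),\qquad F(w')\le\big(2-q^{-2}e^{-3C}\big)F(u).$$

Here $C$ depends only on the shape of $\Omega$. Both bounds apply to the lifted problems of [5] with no coarea hypothesis. Their interest lies in the leading constant $1+\varepsilon$ and in their uniformity: $C$ is large, so the numerical gain over 2 is tiny.

Our construction uses several existing ideas. These are the sampling rule of [10], random decompositions of the label metric [3, 10], shifted grids [9], and the selection of scales by counting intervals on lines, as in Cheeger, Kleiner and Naor [8]. The new steps are an inequality relating the values of $u$ at three nearby points, and a rounding that shrinks the support of $u(x)$ gradually. It separates distant intensities on small cubes first and close intensities on large cubes later.

Section 2 states the problem and recalls the factor of 2. Section 3 constructs the rounding and proves the main theorem. Section 4 applies it to the lifted problems and draws further consequences. Section 5 discusses two obstructions, and Section 6 concludes.

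## 2 Segmentation problem and the factor of two

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected open set with Lipschitz boundary. By the trace theorem and the Poincaré inequality in $BV$ [2, Chapter 3], there is $\kappa\ge1$ such that

$$\operatorname{Per}(A;\mathbb R^d)\le\kappa\operatorname{Per}(A;\Omega)\qquad\text{for }A\subset\Omega,\ |A|\le|\Omega|/2. \tag{1}$$

The same $\kappa$ works for all dilations of $\Omega$. We put

$$C=2\cdot10^5\,d^{5/2}\kappa .$$

Let $\mathcal L=\{0,\dots,k\}$, $k\ge1$, and let $\Delta$ be the set of probability vectors on $\mathcal L$. We use the norm $\|\mu\|=\frac12\sum_i|\mu_i|$. For $\mu,\nu\in\Delta$, the distance $\|\mu-\nu\|$ is the least probability of disagreement in a coupling of $\mu$ and $\nu$. A *labeling* $w:\Omega\to\mathcal L$ is identified with a field taking values in the vertices of $\Delta$.

Given an image $I\in L^2(\Omega;\mathbb R^q)$ and distinct intensities $c_0,\dots,c_k\in\mathbb R^q$, define

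$$P(u;U)=\frac12\sum_i\int_U|\nabla u_i|,\qquad G(u)=\int_\Omega\sum_iu_i\,|c_i-I|^2\,dx .$$

We write $P(u)=P(u;\Omega)$ and $F=P+G$. The segmentation problem and its relaxation have the values

$$F^*=\min_{w:\Omega\to\mathcal L}F(w),\qquad F_{\rm rel}=\min_{u\in BV(\Omega;\Delta)}F(u)\le F^* .$$

A weight on the fidelity term can be absorbed into $I$ and the $c_i$. We measure how fractional $u$ is by

$$V(u)=\int_\Omega\sum_{i,l}u_iu_l\,|c_i-c_l|^2\,dx\le2G(u). \tag{2}$$

The inequality holds because the integrand is twice a variance, and a variance is at most the second moment about $I(x)$.

We will estimate perimeters through pairs of points. All fields are Borel representatives, and all random fields are jointly measurable. Let $\theta$ be uniform on the unit sphere and let $\zeta_d=\mathbb E_\theta|\theta_1|$. For open sets $U'\Subset U$ and $0<h<\operatorname{dist}(U',\partial U)$, set

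$$P_h(v;U')=\frac1{\zeta_dh}\,\mathbb E_\theta\int_{U'}\|v(x+h\theta)-v(x)\|\,dx .$$

The difference quotient characterization of directional variation [2], averaged over $\theta$, gives

$$P_h(v;U')\le P(v;U),\qquad P(v;U')\le\liminf_{h\to0}P_h(v;U'). \tag{3}$$

**Lemma 1.** *Let $u\in BV(\Omega;\mathbb R^{k+1})$, $a\ge0$ and $0\le H\in L^1(\Omega)$. Suppose that a random field $v:\Omega\to\Delta$ satisfies*

$$\mathbb E\|v(x)-v(y)\|\le a\|u(x)-u(y)\|+|x-y|_1\big(H(x)+H(y)\big)$$

*for all $x,y\in\Omega$. Then $\mathbb E\,P(v)\le aP(u)+2d\int_\Omega H$.*

*Proof.* Since $\mathbb E_\theta|\theta|_1=d\zeta_d$, the first part of (3) bounds $\mathbb E\,P_h(v;U')$ by the stated quantity for every $U'\Subset\Omega$. Apply the second part of (3) and Fatou's lemma, and let $U'$ increase to $\Omega$. □

We next recall the rule of Kleinberg and Tardos [10]. Draw independent uniform pairs $(i_n,t_n)\in\mathcal L\times(0,1)$. Let $\mathcal S(\mu)=i_n$ for the first $n$ with $t_n<\mu_{i_n}$. Then $\mathcal S(\mu)$ has law $\mu$. The first pair accepted by either $\mu$ or $\nu$ is accepted by both with probability $(1-\|\mu-\nu\|)/(1+\|\mu-\nu\|)$. Hence

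$$\mathbb P\big(\mathcal S(\mu)\ne\mathcal S(\nu)\big)\le2\|\mu-\nu\|. \tag{4}$$

For $f=\mathcal S\circ u$, Lemma 1 gives the bound of [11]:

$$\mathbb E\,P(f)\le2P(u),\qquad \mathbb E\,G(f)=G(u). \tag{5}$$

## 3 Multi-phase rounding across scales

We first restate the problem in terms of a metric on the labels. We then show that at most scales $u$ is close, on each cube, to one of two simple models. Next we construct a random contraction adapted to such a model. Finally, we compose these contractions over a sequence of scales.

### 3.1 Metric representation of the labels

Let $\rho$ be a metric on $\mathcal L$ and let $N\ge1$. We call $\rho$ *$N$-decomposable* if, for each $\sigma>0$, there is a random partition of $\mathcal L$ with two properties:

- every class has diameter at most $N\sigma$;
- any two labels at distance at most $\sigma$ are separated with probability at most $1/2$.

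The metric $\rho(i,l)=|c_i-c_l|$ is $2q$-decomposable, by a uniformly shifted grid of side $2\sqrt q\,\sigma$ in $\mathbb R^q$.

Fix an $N$-decomposable metric, an exponent $p\in[1,2]$ and a field $u\in BV(\Omega;\Delta)$. For a labeling $w$, put

$$V_\rho(u)=\int_\Omega\sum_{i,l}u_iu_l\,\rho(i,l)^p\,dx,\qquad W(u,w)=\int_\Omega\sum_iu_i(x)\,\rho(i,w(x))^p\,dx .$$

Let $m(x)$ be the first label minimizing $l\mapsto\sum_iu_i(x)\rho(i,l)^p$. A minimum is at most an average, so

$$W(u,m)\le V_\rho(u). \tag{6}$$

For $s>0$, define the mass far from $m(x)$ by

$$\omega(x,s)=\sum_{i:\,\rho(i,m(x))>s}u_i(x).$$

Finally, let $\Delta_\sigma$ be the set of $\mu\in\Delta$ whose support has diameter at most $\sigma$. It equals $\Delta$ for large $\sigma$ and consists of the vertices for small $\sigma$.

### 3.2 Thin phases

Let $f$ be a measurable map from $\mathbb R^d$ to a finite set. We call $x$ *$r$-thin for $f$* if

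$$|\{f=f(x)\}\cap B_r(x)|<\tfrac25|B_r(x)| .$$

The constant $2/5$ is chosen to lie between $1/3$ and $1/2$. A flat interface then has no thin points, while three phases that meet must produce some.

**Lemma 2.** *For every such $f$,*

$$\int_0^\infty\big|\{x:x\text{ is $r$-thin for }f\}\big|\,\frac{dr}{r^2}\le10\,P(f;\mathbb R^d).$$

*Proof.* We may assume that the right side is finite. Let $A$ be one phase of $f$ and let $\theta$ be a direction. By the slicing theorem [2, Section 3.11], almost every line parallel to $\theta$ meets $A$, up to a null set, in finitely many maximal intervals. The number of their finite endpoints, integrated over these lines, is at most $\operatorname{Per}(A;\mathbb R^d)$.

Let $\operatorname{len}(x,\theta)\in(0,\infty]$ be the length of the interval containing $x$. The integral of $1/\operatorname{len}$ over a bounded interval is 1, and over an unbounded one it is 0. Thus

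$$\int_A\frac{dx}{\operatorname{len}(x,\theta)}\le\frac12\operatorname{Per}(A;\mathbb R^d).$$

If $\operatorname{len}(x,\theta)\ge2r$, one of the two radii of $B_r(x)$ in the directions $\pm\theta$ lies in $A$ up to a null set. In polar coordinates, this shows that $A$ has density at least $\frac12\mathbb P_\theta(\operatorname{len}\ge2r)$ in $B_r(x)$. Almost every $r$-thin point of $A$ therefore satisfies $\mathbb P_\theta(\operatorname{len}<2r)>1/5$. The contribution of $A$ is at most

$$5\,\mathbb E_\theta\int_A\int_{\operatorname{len}(x,\theta)/2}^\infty\frac{dr}{r^2}\,dx\le5\operatorname{Per}(A;\mathbb R^d).$$

Summing over the phases proves the lemma. □

Let $f$ and $f'$ be independent copies of $\mathcal S\circ u$. Extend each to $\mathbb R^d$ by using, outside $\Omega$, its first label of largest volume. Every other phase has volume at most $|\Omega|/2$. The perimeter of the extended phase is at most the sum of the perimeters of the others. Hence (1) gives $P(f;\mathbb R^d)\le2\kappa P(f)$.

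Regard $(f,f')$ as a labeling with values in $\mathcal L^2$. By (3), its perimeter is at most $P(f;\mathbb R^d)+P(f';\mathbb R^d)$. Define

$$\pi(x,r)=\mathbb P\big(x\text{ is $r$-thin for }(f,f')\big).$$

Lemma 2 and (5) yield

$$\int_0^\infty\int_\Omega\pi(x,r)\,dx\,\frac{dr}{r^2}\le80\,\kappa P(u). \tag{7}$$

The samples $f,f'$ serve only to define and analyze the deterministic function $\pi$.

### 3.3 Local models

A *model of width $\sigma$* is a set $M\subset\Delta_\sigma$ of one of two kinds:

- a *face* $\{\mu:\mu(A)=1\}$, where $A\subset\mathcal L$ is nonempty and has diameter at most $\sigma$;
- a *pair* $\{\alpha,\beta\}\subset\Delta_\sigma$, where $\alpha$ and $\beta$ have disjoint supports.

Distances to models are taken in $\|\cdot\|$. The distance from $\mu$ to the face of $A$ is $1-\mu(A)$.

**Lemma 3.** *Let $Q$ be a cube of side $2\ell$, let $s>0$, and put*

$$\eta(x)=\pi(x,6d^{3/2}\ell)+\omega(x,s).$$

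*There is a model $M$ of width $14s$ such that $\operatorname{dist}(u(x),M)\le10\,\eta(x)$ for all $x\in Q\cap\Omega$.*

*Proof.* Call $x\in Q\cap\Omega$ *good* if $\eta(x)<1/10$. At all other points the bound holds for any model, so we may assume that good points exist.

Let $r=6d^{3/2}\ell$. All balls of radius $r$ centered in $Q$ lie in one ball of radius $r(1+\frac1{6d})$. Since $(1+\frac1{6d})^d<6/5$, this ball cannot contain three disjoint sets of measure at least $\frac25|B_r|$ each.

*Step 1: an inequality for three points.* Suppose that $x,y,z$ are good and that $m(z)$ is farther than $2s$ from both $m(x)$ and $m(y)$. We claim that

$$\|u(x)-u(y)\|\le2\big(\eta(x)+\eta(y)\big). \tag{8}$$

Let $\mathcal A$ be the event $f(x)\ne f(y)$. Its probability is at least $\|u(x)-u(y)\|$. Let $\mathcal B$ be the event that $f'$ is within $s$ of $m$ at each of $x,y,z$, and that $z$ is not $r$-thin for $f'$. A point that is thin for $f'$ is thin for $(f,f')$, so

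$$\mathbb P(\mathcal B)\ge1-\eta(x)-\eta(y)-\eta(z)>\tfrac12 .$$

On $\mathcal A\cap\mathcal B$, the three sets

$$\{(f,f')=(f,f')(x)\},\qquad\{(f,f')=(f,f')(y)\},\qquad\{f'=f'(z)\}$$

are pairwise disjoint, and the third has density at least $2/5$ in $B_r(z)$. Hence $x$ or $y$ is $r$-thin for $(f,f')$. The events $\mathcal A$ and $\mathcal B$ are independent, so $\mathbb P(\mathcal A)\mathbb P(\mathcal B)\le\eta(x)+\eta(y)$. This proves (8).

If also $\rho(m(x),m(y))>2s$, then $\|u(x)-u(y)\|\ge1-\omega(x,s)-\omega(y,s)>4/5$, contradicting (8). Thus no three good points have values of $m$ that are pairwise farther apart than $2s$.

*Step 2: one cluster.* Suppose that $\rho(m(y),m(z))\le6s$ for all good $y,z$. Fix a good $y$, and let $A$ be the set of labels within $7s$ of $m(y)$. Then $1-u(x)(A)\le\omega(x,s)$ for every good $x$. The face of $A$ is the required model.

*Step 3: two clusters.* Otherwise, fix good $y,z$ with $\rho(m(y),m(z))>6s$. Let $\Gamma_y$ be the set of good $x$ with $\rho(m(x),m(y))\le2s$, and define $\Gamma_z$ in the same way. By Step 1, these two sets contain all good points. Moreover, (8) holds for any two points of $\Gamma_y$, with $z$ as the third point.

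Let $\eta_0=\inf_{\Gamma_y}\eta$. Choose $y_n\in\Gamma_y$ such that $\eta(y_n)\to\eta_0$ and $u(y_n)$ converges to some $\alpha_0\in\Delta$. By (8),

$$\|u(x)-\alpha_0\|\le4\eta(x)\qquad\text{for }x\in\Gamma_y .$$

Let $A$ be the set of labels within $3s$ of $m(y)$. Then $\alpha_0(A)\ge1-\eta_0$. Conditioning $\alpha_0$ on $A$ gives $\alpha\in\Delta_{6s}$ with $\|u(x)-\alpha\|\le5\eta(x)$ on $\Gamma_y$.

The same construction on $\Gamma_z$ gives $\beta$, supported within $3s$ of $m(z)$. The two supports are disjoint, and $\{\alpha,\beta\}$ is the required model. □

### 3.4 A contraction adapted to a model

The next lemma reduces the diameter of supports without increasing distances on average. We offset the factor 2 in (4) by first merging nearby labels with probability at least $1/2$.

**Lemma 4.** *Let $0<\sigma'\le\sigma$, and let $M$ be a model of width $\sigma'$. There is a random map $T:\Delta_\sigma\to\Delta_{\sigma'}$ such that, for all $\mu,\nu\in\Delta_\sigma$:*

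*(i) $\mathbb E\|T\mu-T\nu\|\le\|\mu-\nu\|$;*

*(ii) $\mathbb E\|T\mu-\mu\|\le2\operatorname{dist}(\mu,M)$;*

*(iii) every label in $\operatorname{supp}T\mu$ is within $20N\sigma$ of every label in $\operatorname{supp}\mu$.*

*Proof.* If $M$ is a face, let $A$ be its label set. If $M=\{\alpha,\beta\}$, let $A=\operatorname{supp}\alpha$ and $B=\operatorname{supp}\beta$. Write $A^+$ and $B^+$ for the closed $2\sigma$-neighborhoods of these sets in $\mathcal L$.

Choose a random partition of $\mathcal L$ with classes of diameter at most $2N\sigma$, which separates labels at distance at most $2\sigma$ with probability at most $1/2$. Merge all classes that meet $A^+$. In the case of a pair, then merge all classes that meet $B^+$. Every resulting class has diameter at most $2(5+4N)\sigma\le18N\sigma$. Let $Z_A$ and $Z_B$ be the classes containing $A^+$ and $B^+$. They may coincide.

Let $\bar\mu$ be the distribution induced by $\mu$ on the classes. Apply the rule $\mathcal S$ to the set of classes, with fresh randomness, and put $Z(\mu)=\mathcal S(\bar\mu)$. Draw an independent uniform $t\in(0,1)$. Define $T$ as follows.

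- Suppose that $M$ is a face and $Z(\mu)=Z_A$. Obtain $T\mu$ by moving all the mass of $\mu$ outside $A$ to the first label of $A$.
- Suppose that $M$ is a pair and $Z_A\ne Z_B$. Put $T\mu=\alpha$ if $Z(\mu)=Z_A$, and $T\mu=\beta$ if $Z(\mu)=Z_B$.
- Suppose that $M$ is a pair and $Z(\mu)=Z_A=Z_B$. Put $T\mu=\alpha$ if $\mu(A)>t$, and $T\mu=\beta$ otherwise.
- In all remaining cases, let $T\mu$ be the point mass at the first label of $Z(\mu)$.

In each case $T\mu\in\Delta_{\sigma'}$. It is supported in $Z(\mu)$, and this class meets $\operatorname{supp}\mu$. This proves (iii).

For (i), we may assume that the supports of $\mu$ and $\nu$ intersect, since otherwise $\|\mu-\nu\|=1$. Their union then has diameter at most $2\sigma$.

Suppose first that $\mu(A)+\nu(A)>0$. Both supports lie in $A^+$, so $Z(\mu)=Z(\nu)=Z_A$. For a face, $T$ pushes both measures forward by the same map, which does not increase their distance. For a pair, the outputs differ with probability at most $|\mu(A)-\nu(A)|\le\|\mu-\nu\|$.

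Suppose next that $\mu(A)=\nu(A)=0$. Then $Z(\mu)=Z(\nu)$ implies $T\mu=T\nu$. Take an optimal coupling of $\mu$ and $\nu$, independent of the partition. The coupled labels are within $2\sigma$ of each other, and merging classes cannot separate them. Hence $\mathbb E\|\bar\mu-\bar\nu\|\le\frac12\|\mu-\nu\|$. Now (4) gives $\mathbb P(Z(\mu)\ne Z(\nu))\le\|\mu-\nu\|$, which proves (i).

For (ii), note that $\mu(A)>0$ forces $Z(\mu)=Z_A$, and likewise for $B$. For a face this gives $\|T\mu-\mu\|\le1-\mu(A)$, the case $\mu(A)=0$ being trivial. For a pair it gives

$$\mathbb P(T\mu=\alpha)\ge\mu(A)\ge1-\|\mu-\alpha\|,\qquad\mathbb P(T\mu=\beta)\ge\mu(B)\ge1-\|\mu-\beta\|,$$

where the second chain uses $1-\mu(A)\ge\mu(B)$. The triangle inequality through $\alpha$ or $\beta$ proves (ii). □

### 3.5 Iteration over scales

Fix $\varepsilon\in(0,1]$ and a weight $b>0$, and put $L=e^{C/(3\varepsilon)}$. Given $\ell_0>0$, define spatial scales $\ell_n$ and label scales $\sigma_n,s_n$ by

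$$\ell_n=L^n\ell_0,\qquad b\,(40N\sigma_n)^p=\frac1{\ell_n},\qquad s_n=\frac{\sigma_{n+1}}{14}. \tag{9}$$

Then $\sigma_{n+1}=L^{-1/p}\sigma_n\le\sigma_n/2$. Put

$$\eta_n(x)=\pi(x,6d^{3/2}\ell_n)+\omega(x,s_n).$$

**Choice of the scales.** Take $\bar\ell$ so small that $\sigma_0\ge\operatorname{diam}\mathcal L$ whenever $\ell_0\le L\bar\ell$. For $\ell_0=L^t\bar\ell$, a change of variables and (7) give

$$\int_0^1\sum_{n\ge0}\frac1{\ell_n}\int_\Omega\pi(x,6d^{3/2}\ell_n)\,dx\,dt\le\frac{480\,d^{3/2}\kappa}{\log L}\,P(u).$$

Fix $t\in[0,1]$ for which the sum is at most the right side.

By (9), $1/\ell_n=bL(560Ns_n)^p$. For any $a\ge0$, the geometric sum of $s_n^p$ over all $n$ with $s_n<a$ is at most $2a^p$. Apply this with $a=\rho(i,m(x))$ and use (6). Together with the choice of $t$, this yields

$$\sum_{n\ge0}\frac1{\ell_n}\int_\Omega\eta_n\,dx\le\frac{480\,d^{3/2}\kappa}{\log L}\,P(u)+2bL(560N)^p\,V_\rho(u). \tag{10}$$

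**The rounding.** Start with $v_0=u$. We define random fields $v_n:\Omega\to\Delta_{\sigma_n}$ recursively.

For each $z\in\mathbb Z^d$ such that $Q_{n,z}=\ell_nz+[0,2\ell_n]^d$ meets $\Omega$, apply Lemma 3 with $s=s_n$. This gives a deterministic model of width $\sigma_{n+1}$ for the original field $u$. Let $T_{n,z}:\Delta_{\sigma_n}\to\Delta_{\sigma_{n+1}}$ be the corresponding map from Lemma 4. Draw a uniform shift $\xi_n\in[0,\ell_n)^d$. All maps and shifts are independent. Set

$$v_{n+1}(x)=T_{n,z}\,v_n(x)\qquad\text{for }x\in\Omega\cap\big(\xi_n+\ell_nz+[0,\ell_n)^d\big).$$

The shifted cell lies in $Q_{n,z}$. Stop at an index $J$ for which $\sigma_J$ is less than every distance between distinct labels. Then $w=v_J$ is a labeling.

**Accumulated error.** Condition on all earlier steps and on $\xi_n$. By Lemmas 3 and 4(ii), the conditional mean of $\|v_{n+1}(x)-v_n(x)\|$ is at most

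$$20\,\eta_n(x)+2\|v_n(x)-u(x)\|. \tag{11}$$

This bound does not depend on $\xi_n$. Let $\Psi_n(x)$ be its expectation, and let $H=\sum_{n<J}\Psi_n/\ell_n$. Since $\mathbb E\|v_n-u\|\le\sum_{n'<n}\Psi_{n'}$, summing a geometric series gives

$$H\le20\sum_{n<J}\frac{\eta_n}{\ell_n}+\frac2{L-1}H .$$

The function $H$ is finite and $L\ge5$, so

$$H\le40\sum_{n<J}\frac{\eta_n}{\ell_n}. \tag{12}$$

**Perimeter.** Fix $x,y\in\Omega$. If they lie in the same cell at step $n$, Lemma 4(i) applies. They lie in different cells with probability at most $|x-y|_1/\ell_n$, independently of the earlier steps. In that case we use the triangle inequality and (11). Therefore

$$\mathbb E\|v_{n+1}(x)-v_{n+1}(y)\|\le\mathbb E\|v_n(x)-v_n(y)\|+\frac{|x-y|_1}{\ell_n}\big(\Psi_n(x)+\Psi_n(y)\big).$$

Summing over $n$ and applying Lemma 1 with $a=1$, we obtain

$$\mathbb E\,P(w)\le P(u)+2d\int_\Omega H. \tag{13}$$

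**Displacement of the labels.** Fix $x$ and a realization of the rounding. Glue optimal couplings of consecutive measures to obtain random labels $X_0,\dots,X_J$ with laws $v_0(x),\dots,v_J(x)$. Thus $X_J=w(x)$, and $X_n\ne X_{n+1}$ with probability $\|v_{n+1}(x)-v_n(x)\|$.

If the first change occurs at step $n$, Lemma 4(iii) gives

$$\rho(X_0,X_J)\le20N\sum_{n'\ge n}\sigma_{n'}\le40N\sigma_n .$$

By (9), it follows that

$$b\sum_iu_i(x)\rho(i,w(x))^p\le\sum_{n<J}\frac{\|v_{n+1}(x)-v_n(x)\|}{\ell_n}.$$

Taking expectations and integrating, we get $b\,\mathbb E\,W(u,w)\le\int_\Omega H$.

We add this to (13) and use (10), (12) and $2d+1\le3d$:

$$\mathbb E\big[P(w)+bW(u,w)\big]\le\Big(1+\frac{57600\,d^{5/2}\kappa}{\log L}\Big)P(u)+240\,d\,L\,(560N)^p\,b\,V_\rho(u).$$

By the choice of $L$, the fraction is at most $\varepsilon$, and $240\cdot560^2d\le L$. Some realization is no worse than the mean. We have proved the following.

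**Proposition 5.** *Let $\rho$ be $N$-decomposable and let $p\in[1,2]$. For every $u\in BV(\Omega;\Delta)$, $\varepsilon\in(0,1]$ and $b>0$, there is a labeling $w$ with*

$$P(w)+b\,W(u,w)\le(1+\varepsilon)P(u)+b\,N^pe^{2C/(3\varepsilon)}\,V_\rho(u).$$

For the Mumford-Shah fidelity this gives our main result.

**Theorem 6.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with Lipschitz boundary, and let $C=2\cdot10^5d^{5/2}\kappa$ with $\kappa$ as in (1). Let $I\in L^2(\Omega;\mathbb R^q)$, let $c_0,\dots,c_k\in\mathbb R^q$ be distinct, and let $u\in BV(\Omega;\Delta)$.*

*(a) For every $\varepsilon\in(0,1]$ there is a labeling $w$ with*

$$F(w)\le(1+\varepsilon)F(u)+q^2e^{C/\varepsilon}\,V(u).$$

*(b) There is a labeling $w$ with*

$$F(w)\le(2-\delta)F(u),\qquad\delta=q^{-2}e^{-3C}.$$

*In particular, $F^*\le(2-\delta)F_{\rm rel}$, with $\delta$ independent of $k$, the $c_i$ and $I$.*

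*Proof.* Apply Proposition 5 with $\rho(i,l)=|c_i-c_l|$, $p=2$, $N=2q$ and $b=2/\varepsilon$. The inequality

$$|c_l-I|^2\le(1+\varepsilon)|c_i-I|^2+\frac2\varepsilon|c_i-c_l|^2$$

gives $G(w)\le(1+\varepsilon)G(u)+bW(u,w)$. Since $8/\varepsilon\le e^{C/(3\varepsilon)}$, part (a) follows.

For (b), put $\Lambda_0=\frac32+2q^2e^{2C}$. Part (a) with $\varepsilon=1/2$, together with (2), gives a labeling $w_1$. The bound (5) gives a labeling $w_2$. They satisfy

$$F(w_1)\le\tfrac32P(u)+\Lambda_0G(u),\qquad F(w_2)\le2P(u)+G(u).$$

Average these bounds with weights $t=1/(2\Lambda_0-1)$ and $1-t$. The better of the two labelings has energy at most

$$(2-t/2)P(u)+\tfrac32G(u)\le(2-t/2)F(u).$$

Finally, $t/2=1/(4+8q^2e^{2C})\ge\delta$. □

The relaxed energy of [6] is at least $F$ and equals $F$ on labelings. Theorem 6 therefore holds for that relaxation as well.

## 4 Lifted problems and further consequences

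### 4.1 Removing the coarea hypothesis

We recall the convex problems of [5]. Let $K(\gamma)=\prod_{i=0}^k(\gamma-i)$, and let $\psi_0,\dots,\psi_k$ be the Lagrange polynomials for the nodes $0,\dots,k$. The admissible set $R$ consists of the functions $\phi:\Omega\times[0,k]\to[0,1]$ that are non-increasing in $\gamma$, with $\phi(x,0)=1$ and $\phi(x,k)=0$.

Each $\phi\in R$ defines probability measures $\nu_x=-\partial_\gamma\phi(x,\cdot)$ on $[0,k]$, including any jumps at the endpoints. Put $a_i(x)=\int\psi_i\,d\nu_x$, so that $\sum_ia_i=1$. For the descriptors $g_i=2|c_i-I|^2$, the lifted energies are

$$E_j(\phi)=2F(a)+\int_\Omega\int\Big(\lambda_j(x)K(\gamma)+\frac{r_j}2K(\gamma)^2\Big)\,d\nu_x(\gamma)\,dx .$$

The $a_i$ may be negative. We associate with $\phi$ the simplex-valued field

$$u=a^+/S,\qquad S=\sum_ia_i^+=1+\sum_ia_i^-. \tag{14}$$

**Theorem 7.** *Let $\Omega$, $I$ and the $c_i$ be as in Theorem 6. Suppose that $\{\lambda_j\}$ is bounded in $L^2(\Omega)$ and $0<r_j\to\infty$. Let $\phi_j\in R$ satisfy $E_j(\phi_j)-\inf_RE_j\to0$, and let $u^j$ be given by (14). Then $F(u^j)\to F_{\rm rel}$. The labelings $w_j$ and $w_j'$ obtained from $u^j$ by Theorem 6(a) and (b) satisfy*

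$$\limsup_jF(w_j)\le(1+\varepsilon)F^*+q^2e^{C/\varepsilon}\limsup_jV(u^j),\qquad\limsup_jF(w_j')\le(2-\delta)F^* .$$

*Proof.* Any $u\in BV(\Omega;\Delta)$ arises from the measures $\nu_x=\sum_iu_i(x)\delta_i$, for which $E_j=2F(u)$. Hence $\inf_RE_j\le2F_{\rm rel}$. Since $\lambda K+\frac r2K^2\ge\frac r4K^2-\lambda^2/r$, we get

$$2F(a^j)+\frac{r_j}4\int_\Omega\int K^2\,d\nu^j_x\,dx\le2F_{\rm rel}+o(1).$$

The fields $a^j$ are uniformly bounded, so $F(a^j)$ is bounded below. It follows that

$$\limsup_jF(a^j)\le F_{\rm rel},\qquad\int_\Omega\int K^2\,d\nu_x^j\,dx\to0. \tag{15}$$

The map (14) is a contraction. Indeed, since $S\ge1$,

$$\|u(x)-u(y)\|\le\|a^+(x)-a^+(y)\|+\tfrac12|S(x)-S(y)|\le\|a(x)-a(y)\| .$$

Lemma 1 therefore gives $P(u^j)\le P(a^j)$.

Each $\psi_i^-$ is Lipschitz on $[0,k]$ and vanishes at the nodes, which are simple zeros of $K$. Thus $\sum_i\psi_i^-\le C_k|K|$ on $[0,k]$ for some constant $C_k$, and

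$$\|u^j-a^j\|\le\sum_i(a_i^j)^-\le C_k\int|K|\,d\nu^j_x .$$

The right side tends to zero in $L^1(\Omega)$ by (15). Both fields are uniformly bounded and the descriptors are integrable, so $G(u^j)-G(a^j)\to0$.

Hence $\limsup_jF(u^j)\le F_{\rm rel}$, while $F(u^j)\ge F_{\rm rel}$ by definition. The two estimates follow from Theorem 6. □

If $V(u^j)\to0$, we may let $\varepsilon$ tend to zero slowly with $j$ and obtain $F(w_j)\to F^*$. By compactness and lower semicontinuity in $BV$, a subsequence then converges in $L^1$ to a global minimizer.

This case includes the hypothesis of [5, Theorem 1] for the Mumford-Shah descriptors. Suppose that minimizers $\phi_j^*$ satisfy

$$E_j(\phi_j^*)=\int_0^1E_j(1_{\{\phi_j^*>t\}})\,dt .$$

Then, for almost every $t$, each $\phi_j=1_{\{\phi_j^*>t\}}$ is also a minimizer. Its measures $\nu^j_x$ are point masses. By (15), the distance from $u^j$ to the vertices of $\Delta$ tends to zero in measure, so $V(u^j)\to0$.

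### 4.2 Consequences of uniformity

For $\tau>0$, let $F^*(\tau)$ and $F_{\rm rel}(\tau)$ be the two minimum values of $P+\tau G$.

**Corollary 8.** *Under the assumptions of Theorem 6, the following hold.*

*(a) Let $u$ be a relaxed minimizer with $F(u)>0$, and suppose that $\vartheta=q^2V(u)/F(u)$ lies in $(0,e^{-2C}]$. Then*

$$\frac{F^*}{F_{\rm rel}}\le1+\frac{2C}{\log(1/\vartheta)}+\sqrt\vartheta .$$

*(b) For $\varepsilon\in(0,1]$, $\Lambda=1+2q^2e^{C/\varepsilon}$ and every $\tau>0$,*

$$\frac{F^*(\tau/\Lambda)}{1+\varepsilon}\le F_{\rm rel}(\tau)\le F^*(\tau).$$

*(c) Suppose that $I$ takes values in $[0,1]^q$, and that every point of this cube is within $h$ of some $c_i$. Let $F_{\rm free}$ be the infimum of the energy when the intensities and the finite number of phases are also unknown. Rounding a relaxed minimizer gives a labeling with*

$$F(w)\le(2-\delta)\big(F_{\rm free}+h^2|\Omega|\big).$$

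*Proof.* For (a), take $\varepsilon=2C/\log(1/\vartheta)$ in Theorem 6(a).

For (b), apply Theorem 6(a) with fidelity weight $\tau/\Lambda$ to a relaxed minimizer $u$ for the weight $\tau$. By (2), the resulting bound is at most $(1+\varepsilon)(P(u)+\tau G(u))$.

For (c), take any finite partition. Its best intensities are the means of $I$ on the phases. Replace each mean by a nearest $c_i$. The fidelity grows by at most $h^2|\Omega|$, because the cross terms vanish. Merging phases that receive the same label does not increase the perimeter. Hence $F^*\le F_{\rm free}+h^2|\Omega|$, and Theorem 6(b) applies. □

Part (b) shows that the relaxation is nearly exact whenever the true minimum changes little over the range $[\tau/\Lambda,\tau]$. In part (c), the factor stays bounded away from 2 as $h\to0$.

## 5 Discussion

### 5.1 General region descriptors

Proposition 5 also applies to arbitrary distinct descriptors $g_i\in L^\infty(\Omega)$. Take $\rho(i,l)=\|g_i-g_l\|_\infty$ and $p=b=1$. Every metric on $\mathcal L$ is $k$-decomposable: use the connected components of the graph joining labels at distance at most $\sigma$. We obtain a labeling with

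$$P(w)+\int_\Omega g_{w(x)}(x)\,dx\le(1+\varepsilon)P(u)+\int_\Omega\sum_iu_ig_i\,dx+k\,e^{C/\varepsilon}V_\rho(u).$$

However, there is no analogue of (2), and no uniform factor below 2. This is shown by a continuous version of the example in [10].

Divide the unit disk into $k+1$ equal sectors $S_0,\dots,S_k$, and let $g_i=\tau1_{S_i}$. Consider the field that is uniform on $\mathcal L\setminus\{i\}$ in $S_i$. It has zero data cost and $P=(k+1)/k$.

Now let $\tau\to\infty$. Any sequence of labelings with bounded energy has a subsequence converging in $L^1$ to a labeling that avoids label $i$ in $S_i$ for every $i$. The limit has at least two jumps on almost every circle about the origin, so its perimeter is at least 2. By lower semicontinuity, the ratio of the true minimum to the relaxed minimum has lower limit at least $2k/(k+1)$. This tends to 2 as $k\to\infty$.

### 5.2 Pointwise rounding rules

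Thresholding and the rule $\mathcal S$ apply a single random map to $u(x)$ at every point. Our map changes from cube to cube. The next result shows that a Lipschitz estimate such as (4) for a single map cannot give a uniform factor below 2. This holds even for gray levels, and even if the fidelity may grow by any fixed factor. The use of Ramsey's theorem is adapted from Alon, Livni, Malliaris and Moran [1].

**Proposition 9.** *Let $0<a<2$ and $0<B<\infty$. There is a finite set of gray levels in $[0,1]$ for which no random map $T:\Delta\to\mathcal L$ satisfies both*

$$\mathbb P(T\mu\ne T\nu)\le a\|\mu-\nu\|\qquad\text{and}\qquad\mathbb E|c_{T\mu}-y|^2\le B\sum_i\mu_i|c_i-y|^2$$

*for all $\mu,\nu\in\Delta$ and $y\in[0,1]$.*

*Proof.* Choose $n\ge2$ and $\eta>0$ such that

$$2\big(1-(n+3)\eta\big)>a\,\frac{n+1}n. \tag{16}$$

Choose an even integer $b$ with $2/b\le\eta$ and $B/b^2\le\eta$. The gray levels are the midpoints of the $b$-adic intervals in $[0,1)$ of generations $1,\dots,J$, where $J$ will be large. Midpoints of different generations are distinct because $b$ is even.

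Suppose that $T$ exists. Let $y$ be uniform in $[0,1)$ and independent of $T$, and let $y_t$ be the midpoint of its interval of generation $t$. For an $n$-element set $S\subset\{1,\dots,J\}$, let $\mu_S$ be uniform on $\{y_t:t\in S\}$, and put $Y_S=|c_{T\mu_S}-y|$. Then

$$\mathbb P(Y_S>b^{-t})\le\eta\quad\text{if }t<\min S,\qquad\mathbb P(Y_S\le b^{-t})\le\eta\quad\text{if }t>\max S. \tag{17}$$

The first bound is Markov's inequality. For the second, condition on $T$ and on the interval of generation $\max S$. This fixes the output and leaves $y$ uniform in that interval.

Color each set $X=\{t_0<\dots<t_n\}$ by the vector

$$\Big(\big\lfloor\eta^{-1}\,\mathbb P(Y_{X\setminus\{t_i\}}\le b^{-t_i})\big\rfloor\Big)_{i=0}^n .$$

The number of colors is bounded in terms of $n$ and $\eta$. By the finite Ramsey theorem, if $J$ is large enough in terms of $n$ and $\eta$, there is a set of generations

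$$h_0<t_0<h_1<t_1<\dots<t_n<h_{n+1}$$

all of whose $(n+1)$-element subsets have the same color.

Put $S_i=\{t_0,\dots,t_n\}\setminus\{t_i\}$. The added element has the same position in $S_i\cup\{h_i\}$ and in $S_i\cup\{h_{i+1}\}$. Comparing their colors gives

$$\mathbb P\big(b^{-h_{i+1}}<Y_{S_i}\le b^{-h_i}\big)\le\eta .$$

If all the labels $T\mu_{S_i}$ agree, then so do the $Y_{S_i}$. Their common value lies in one of these $n+1$ intervals, or exceeds $b^{-h_0}$, or is at most $b^{-h_{n+1}}$. By (17), the labels therefore all agree with probability at most $(n+3)\eta$.

Otherwise, at least two cyclically consecutive pairs of labels disagree. The expected number of such pairs is at most $a(n+1)/n$, since $\|\mu_{S_i}-\mu_{S_l}\|=1/n$ for $i\ne l$. This contradicts (16). □

## 6 Conclusion

We have replaced the coarea hypothesis of [5] by an inequality valid for every fractional segmentation of a bounded connected Lipschitz domain. Its leading constant is $1+\varepsilon$, and its remainder is proportional to the variance of the mixed intensities. The squared-distance fidelity controls this variance. As a result, the convex problems approximate the piecewise constant Mumford-Shah minimum within a factor strictly below 2, uniformly in the image, the intensities and the number of phases.

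We have not determined the best factor, and we make no claim about the computational cost of the rounding. It would be interesting to know whether $e^{C/\varepsilon}$ can be replaced by a power of $1/\varepsilon$, and whether a numerically useful value of $\delta$ holds on a square.

## References

[1] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *STOC*, 2019.

[2] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[3] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS*, 1996.

[4] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE Trans. Pattern Anal. Mach. Intell.*, 23(11):1222–1239, 2001.

[5] E. S. Brown, T. F. Chan, and X. Bresson. A convex approach for multi-phase piecewise constant Mumford-Shah image segmentation. Preprint, University of California, Los Angeles.

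[6] A. Chambolle, D. Cremers, and T. Pock. A convex approach to minimal partitions. *SIAM J. Imaging Sci.*, 5(4):1113–1158, 2012.

[7] T. F. Chan, S. Esedoḡlu, and M. Nikolova. Algorithms for finding global minimizers of image segmentation and denoising models. *SIAM J. Appl. Math.*, 66(5):1632–1648, 2006.

[8] J. Cheeger, B. Kleiner, and A. Naor. Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$. *Acta Math.*, 207:291–373, 2011.

[9] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 32(1):130–136, 1985.

[10] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 49(5):616–639, 2002.

[11] J. Lellmann, F. Lenzen, and C. Schnörr. Optimality bounds for a variational relaxation of the image partitioning problem. *J. Math. Imaging Vis.*, 47:239–257, 2013. arXiv:1112.0974.

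[12] C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.

[13] D. Mumford and J. Shah. Optimal approximations by piecewise smooth functions and associated variational problems. *Comm. Pure Appl. Math.*, 42(5):577–685, 1989.

[14] C. Zach, D. Gallup, J.-M. Frahm, and M. Niethammer. Fast global labeling for real-time stereo using multiple plane sweeps. In *Vision, Modeling and Visualization*, 2008.
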